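# Multicalibration without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration asks that a predictor be calibrated on each of many overlapping groups. Deng, Dwork and Zhang extended it to general mappings $s(f(x),y)$ and proposed it as a tool for missing data. Their method reweights the complete cases, which are exponentially rare when each of $d$ attributes can be missing. We determine what can be done without complete cases.

Suppose each of $d$ binary attributes is recorded independently, with an unknown probability at least $\mu$ that may depend on its own value. Then $(d\,e^{1/\alpha})^{O(1/\mu)}$ records suffice to learn a deterministic predictor that is $\alpha$-multicalibrated on all $3^d$ intersectional groups of the true population. For $\mu$ bounded away from one and $d\ge1/(\mu^2\alpha)$, we show that $e^{\Omega(1/(\mu\alpha))}$ records are necessary, even when entries are missing completely at random. Over a wide range of dimensions, the minimax error is therefore $\Theta(1/(\mu\log n))$.

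For an arbitrary class of auditors and an arbitrary known mechanism, we show that multicalibration is possible exactly when one can estimate $\mathbb E|h(x)|$ for convex combinations $h$ of signed auditors. Both results cover means and prediction intervals. They rest on a new structure theorem: there is always an $\alpha$-multicalibrated predictor of bandwidth $O(1/\alpha)$ in the auditors.

## 1 Introduction

A risk score is calibrated if the individuals who receive the score $v$ have average outcome $v$. Multicalibration [2] requires this within every member of a large collection of overlapping groups. Deng, Dwork and Zhang [1] replaced the residual $f(x)-y$ by a general mapping $s(f(x),y)$. One definition and one algorithm, HappyMap, then cover both means and prediction intervals. We use the following form of their definition.

**Definition 1** (Multicalibration error). A *predictor* $p$ has a finite set of values $v\in[0,1]$ and outputs $v$ on input $x$ with probability $p_v(x)$. It is *deterministic* if these probabilities are all 0 or 1. Its error on a population $\mathcal D$, for a mapping $s$ and a class $\mathcal C$ of auditors, is
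$$\operatorname{err}_{\mathcal D}(p)=\max_{c\in\mathcal C}\sum_v\Big|\mathbb E_{(x,y)\sim\mathcal D}\big[c(x)\,p_v(x)\,s(v,y)\big]\Big|.$$

This is $s$-Happy multicalibration against all products $c(x)\sigma(f(x))$ with $|\sigma|\le1$. Taking $s(v,y)=v-y$ and only $\sigma\equiv1$ gives the weaker notion of *multiaccuracy*.

With complete data the cost of multicalibration is well understood: about $\alpha^{-3}$ samples for error $\alpha$ and polynomially many groups [3, 4]. But records about people are seldom complete. One aim of [1] was to handle missing covariates, whether they are missing completely at random (MCAR), at random (MAR), or not at random (MNAR). That paper also proposes multi-group fairness and prediction intervals as goals in this setting.

Its method uses only the fully observed records. If each of $d$ attributes is recorded with probability $\mu$, these make up a fraction $\mu^d$ of the data. Replacing the missing attributes by proxies avoids this loss, but leaves an error that does not vanish as the sample grows [11]. We therefore ask:

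> When, and at what cost, do incomplete records yield a predictor that is multicalibrated on the true population?

As in [1], the outcome is always observed, and the learned predictor is evaluated on complete covariates.

**Summary of Contributions.**

1. We give a band-limited version of HappyMap. It reaches error $\alpha$ using only predictors that are trigonometric sums of frequency $O(1/\alpha)$ in the auditors (Section 3).
2. We characterize the missingness mechanisms that permit multicalibration, for every finite class of auditors. The criterion does not depend on the mapping. In particular, whenever multiaccuracy is feasible, so are full multicalibration and multivalid prediction intervals (Section 4).
3. For all intersections of binary attributes, we show that the logarithm of the sample complexity is $\Theta(1/(\mu\alpha))$. The upper bound holds under an unknown MNAR mechanism, where the population need not be identifiable. The lower bound holds under a known MCAR mechanism (Section 5).
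4. We obtain target-independent learning without covariate shift or overlap. One predictor has error $O(1/k)$ on every target that shares the source's moments of order $k$, and this is optimal (Section 6).

**A High-Level Perspective.** Under MCAR, the size and total outcome of every intersectional group can be estimated from polynomially many records [13]. The difficulty is that a multicalibration algorithm must also audit its own predictor. The level sets of that predictor combine many groups, and incomplete records may say almost nothing about them. Our algorithm keeps every iterate simple enough to audit. Our lower bounds show that every learner faces the same obstacle, whatever its method. Earlier work and the origins of our tools are reviewed in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The feature space $\mathcal X$ is finite. The class $\mathcal C$ is a finite set of functions $\mathcal X\to[-1,1]$ that contains the constant 1. We write
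$$\mathcal H=\operatorname{conv}(\mathcal C\cup-\mathcal C).$$
Logarithms are natural, $\mathrm i=\sqrt{-1}$, TV is total variation distance, and $0<\alpha\le1/16$. The letter $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on the numbers $L$ and $\Delta$ below.

### 2.2 Mappings

Fix $s:[0,1]\times\mathcal Y\to[-1,1]$ and $L\ge1$. An outcome law $Q$ is *admissible* if $S_Q(v)=\mathbb E_{y\sim Q}\,s(v,y)$ satisfies
$$S_Q(0)\le0\le S_Q(1),\qquad S_Q(b)-S_Q(a)\le L(b-a)\quad\text{for all }a<b.\tag{1}$$
The second condition is the smoothness required of the potential function in [1]. Mixtures of admissible laws are admissible.

**Two Assumptions.**

(a) The population is admissible, meaning that the law of $y$ given $x$ is admissible for every $x$.

(b) There are admissible laws $Q_+,Q_-$ and a number $\Delta>0$ such that $\max(|S_{Q_+}(v)|,|S_{Q_-}(v)|)\ge\Delta$ for all $v$.

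Assumption (b) is used only in lower bounds. It says that some two outcome laws call for different predictions.

For *means*, $y\in[0,1]$ and $s(v,y)=v-y$, with $L=1$ and $\Delta=1/2$.

For *prediction intervals* $[0,f(x)]$, take $s(v,y)=\mathbb 1\{y\le v\}-(1-\delta)$. Every law on $[0,1]$ with density at most $L$ is admissible. For $L\ge2$, the uniform laws on the two halves of $[0,1]$ give $\Delta=\min(\delta,1-\delta)$. Definition 1 then measures multivalid coverage [5, 6].

### 2.3 Missingness

The learner sees $n$ independent *records* $(o,y)$, where $o$ is an incomplete view of $x$ with values in a finite set. We consider two models.

- A **convex model** specifies, for each $x$, a nonempty compact convex set $\Pi_x$ of distributions. The law of $o$ given $(x,y)$ is an unknown member of $\Pi_x$. Singletons describe every known MCAR, MAR or MNAR mechanism that depends on $x$, as well as measurement error. Larger sets describe partial knowledge of the mechanism.
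- In **self-masking at level $\mu$**, $\mathcal X=\{0,1\}^d$. Given $(x,y)$, and independently for each $j$, we have $o_j=x_j$ with probability $\rho_j(x_j)$ and $o_j=*$ otherwise. The numbers $\rho_j(0),\rho_j(1)\in[\mu,1]$ are unknown. We write MCAR($\mu$) for the known mechanism $\rho\equiv\mu$.

Let $N(\alpha)$ be the least $n$ for which some learner achieves $\operatorname{err}_{\mathcal D}\le\alpha$ with probability at least $2/3$, for every admissible $\mathcal D$ and every mechanism in the model.

## 3 Band-Limited Multicalibration

**Definition 2** (Band-limited function). A function on $\mathcal X$ has *bandwidth* $B$ and *weight* $A$ if it is a finite sum $\sum_k\beta_k\exp(\mathrm iBh_k)$ with $h_k\in\mathcal H$ and $\sum_k|\beta_k|\le A$.

The set $\mathcal H$ is convex and symmetric. Hence the bandwidth may always be increased, and under products bandwidths add and weights multiply.

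**The Meta-Algorithm.** Fix a power of two $K\ge16$ and the grid $V=\{0,\frac1{4K},\frac2{4K},\dots,1\}$. The outer loop is the familiar game in which the auditors play exponential weights [5, 7]. The new part is the predictor's response, which sees its input only through noisy readings.

The Jackson kernel $J_m$ is the density on $[-\pi,\pi]$ proportional to $(\sin(m\xi/2)/\sin(\xi/2))^4$. It is a trigonometric polynomial of degree less than $2m$, and its second moment is at most $C/m^2$ [28, Ch. 7]. To *read* a number $u\in[-1,1]$ *at order $m$*, draw a fresh $\xi\sim J_m$ and reduce $u+\xi$ modulo $2\pi$ into $[-\pi,\pi)$.

> **Respond**$(h)$, for $h\in[-1,1]^V$.
>
> 1. Read $h_0$ and $h_1$ at order $K$. If the first reading is nonnegative, output 0. Otherwise, if the second is nonpositive, output 1. Otherwise set $a=0$ and $b=1$.
> 2. For $\ell=1,2,\dots$, put $w=(a+b)/2$ and read $h_w$ at order $\lceil K/\ell^2\rceil$. If the reading exceeds $2^\ell/K$, set $b=w$. If it is below $-2^\ell/K$, set $a=w$. If neither holds, go to Step 3.
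> 3. Read $h_a,h_w,h_b$ at order $K$, obtaining $z_a,z_w,z_b$. Put $g_a=\min(z_a,0)$, $g_w=z_w$ and $g_b=\max(z_b,0)$. If $g_w=0$, output $w$. Otherwise output a random point $v$ of $\{a,w\}$ when $g_w>0$, or of $\{w,b\}$ when $g_w<0$, with the probabilities that make $\mathbb Eg_v=0$.

Step 2 ends by level $\log_2(4K)$, where the threshold exceeds $\pi$. So the output lies in $V$.

> **Algorithm 1 (Band-limited HappyMap).** Let $M=|\mathcal C|\,2^{|V|}$ and $T=\lceil K^2\log M\rceil$. Let $q_1$ be uniform on the pairs $(c,\sigma)\in\mathcal C\times\{\pm1\}^V$. For $t=1,\dots,T$:
>
> 1. Put $h^t_v(x)=\mathbb E_{(c,\sigma)\sim q_t}[\sigma_vc(x)]$. Let $p^t(x)$ be the law of Respond$(h^t(x))$.
> 2. For all $c$ and $v$, obtain a number $b_t(c,v)$ within $K^{-2}$ of $\mathbb E_{\mathcal D}[c(x)p^t_v(x)s(v,y)]$.
> 3. Set $q_{t+1}(c,\sigma)\propto q_t(c,\sigma)\exp\big(\frac1K\sum_v\sigma_vb_t(c,v)\big)$.
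>
> Output $\bar p=\frac1T\sum_tp^t$.

**Analysis.** Reading at full order on every level would cost bandwidth $K\log K$. The decreasing orders remove the logarithm. They are affordable because a wider tolerance suffices once $[a,b]$ is short.

**Lemma 3.**

(i) For every $h\in[-1,1]^V$ and every admissible $Q$, the output $v$ of Respond$(h)$ satisfies $\mathbb E[h_vS_Q(v)]\le C/K$.

(ii) Suppose each coordinate $h_v(\cdot)$ belongs to $\mathcal H$. Then each output probability of Respond$(h(x))$, as a function of $x$, has bandwidth $16K$ and weight $A_K=K^{C\log\log K}$.

*Proof.* (i) A reading has error at most $2|\xi|$. Indeed, no reduction occurs when $|\xi|<\pi-1$, and the error never exceeds $\pi+1\le2(\pi-1)$.

Let $r_\ell$ be the absolute error at level $\ell$ of Step 2, with $r_\ell=0$ if that level is not reached. Let $r$ be the sum of the absolute errors in Steps 1 and 3. Then
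$$\mathbb Er\le C/K,\qquad\mathbb Er_\ell^2\le C\ell^4/K^2.$$
Write $S=S_Q$. It suffices to prove that, given all the readings,
$$\mathbb E[h_vS(v)\mid\text{readings}]\le\frac LK+(L+1)r+\sum_{\ell\ge1}2^{-\ell}\big(Lr_\ell+Kr_\ell^2\big).\tag{2}$$

If Step 1 outputs 0, then $h_0\ge-r$ and $-1\le S(0)\le0$, so $h_0S(0)\le r$. The output 1 is symmetric.

Now suppose Step 2 ends at level $\ell$. Since $\mathbb Eg_v=0$, the quantity $\mathbb E[g_vS(v)]$ equals $\Pr(v=w)\,|g_w|$ times either $S(w)-S(a)$ or $S(b)-S(w)$. Also $|g_w|\le2^\ell/K+r_\ell+r$. By (1),
$$\mathbb E[g_vS(v)]\le L2^{-\ell}|g_w|\le L/K+L2^{-\ell}r_\ell+Lr.$$

It remains to compare $g_v$ with $h_v$. At $w$, they differ by the error of the fresh reading. At $a$, they differ by at most the error of the fresh reading plus $\max(h_a,0)$. If $a=0$, this last term is at most the error made in Step 1. If $a$ was set at level $j$, then
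$$h_a\le r_j-2^j/K\le K2^{-j}r_j^2.$$
The point $b$ is symmetric. Thus $|h_v-g_v|\le r+\sum_jK2^{-j}r_j^2$, and (2) follows because $|S|\le1$.

(ii) A reading of $u$ at order $m$ has density
$$z\mapsto\frac1{2\pi}\sum_{|k|<2m}\lambda_ke^{\mathrm ik(z-u)},\qquad|\lambda_k|\le1.$$
So the probability that it falls in a given interval is a trigonometric polynomial in $u$ of degree less than $2m$. Its $k$-th coefficient has modulus at most $1/\max(1,|k|)$, so its weight is at most $C\log K$.

Steps 1 and 2 have at most $|V|$ possible sequences of branches. The probability of each is a product of at most $2+\log_2(4K)$ such interval probabilities. Given the branches, the probability that Step 3 produces a particular output is a trigonometric polynomial in $(h_a,h_w,h_b)$. It has degree less than $2K$ in each variable, and its coefficients have modulus at most 1.

The total bandwidth is therefore at most
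$$10K+2\sum_{\ell\le\log_2(4K)}\lceil K/\ell^2\rceil\le16K.$$
The total weight is at most $|V|\,(C\log K)^{2+\log_2(4K)}(4K)^3\le K^{C\log\log K}$. ∎

**Theorem 4.** For every admissible $\mathcal D$, Algorithm 1 outputs a predictor with $\operatorname{err}_{\mathcal D}(\bar p)\le C/K$. All the functions $p^t_v$ and $\bar p_v$ have bandwidth $16K$ and weight $A_K$.

*Proof.* The second claim follows from Lemma 3(ii). For the first, put
$$G_t(c,\sigma)=\sum_v\sigma_v\,\mathbb E[c(x)p^t_v(x)s(v,y)].$$
Conditioning on $x$ and applying Lemma 3(i) gives
$$\mathbb E_{q_t}G_t=\mathbb E\sum_vp^t_v(x)\,h^t_v(x)\,s(v,y)\le C/K.$$
The gains $\sum_v\sigma_vb_t(c,v)$ used by the algorithm are within $5/K$ of $G_t$, and they lie in $[-2,2]$. Exponential weights with step size $1/K$ has regret at most $K\log M+2T/K\le3T/K$ [29, Thm. 2.2]. Hence
$$\operatorname{err}_{\mathcal D}(\bar p)=\max_{c,\sigma}\frac1T\sum_tG_t(c,\sigma)\le\frac{C+13}K.\qquad∎$$

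## 4 Application: Arbitrary Missingness Mechanisms

Fix a convex model. Let $\mathcal M$ be the set of laws of $(x,o)$ under which the law of $o$ given $x$ lies in $\Pi_x$. This set is compact and convex. For $P\in\mathcal M$, write $P^o$ for the law of $o$.

**Definition 5** (Modulus of the model). For $0<\gamma\le1$ and a function $\phi$ on $\mathcal X$, let
$$\|\phi\|_\gamma=\max\big\{|\mathbb E_{P_1}\phi(x)-\mathbb E_{P_0}\phi(x)|:\ P_0,P_1\in\mathcal M,\ \mathrm{TV}(P_0^o,P_1^o)\le\gamma\big\}.$$
The *modulus* of the model is $\omega(\gamma)=\max_{h\in\mathcal H}\big\||h|\big\|_\gamma$.

The quantity $\|\cdot\|_\gamma$ is a seminorm that vanishes on constants. It is the usual measure of how hard it is to estimate $\mathbb E\phi(x)$ from the records [16]. The modulus thus concerns a single estimation problem, involving neither outcomes nor predictors. The next theorem shows that it governs multicalibration in both directions.

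**Theorem 6.** The following hold for every convex model and every class $\mathcal C$.

(i) If $\omega(\gamma)^2>32\alpha/\Delta$, then $N(\alpha)>1/(2\gamma)$. For means, this bound holds even for multiaccuracy.

(ii) If $\omega(\gamma)\le\alpha^{C\log\log(1/\alpha)}$, then $N(\alpha)\le C\alpha^{-8}\gamma^{-2}\log^2(2|\mathcal C|)$.

We need one lemma for each direction. The first turns a gap in $\mathbb E|h|$ into two populations that no single predictor can serve.

**Lemma 7.** Let $h\in\mathcal H$, and let $P_0,P_1$ be laws of $x$. Put $H=\mathbb E_{P_1}|h|$, and suppose $\epsilon=H-\mathbb E_{P_0}|h|>0$. Let $\eta=\epsilon/(2H)\le1/2$. For $b\in\{0,1\}$, define $\mathcal D_b$ as follows.

- With probability $1-\eta$, draw $x\sim P_1$ and set $z=\operatorname{sign}h(x)\in\{\pm1\}$, with $\operatorname{sign}0=1$.
- With probability $\eta$, draw $x\sim P_b$ and an independent uniform sign $z$.
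- In both cases, draw $y\sim Q_z$.

Then every predictor has error at least $\Delta\epsilon^2/(32H)$ on $\mathcal D_0$ or on $\mathcal D_1$.

*Proof.* Write $S_\pm=S_{Q_\pm}$. We first convert a prediction $v$ into a prediction $F(v)\in[-1,1]$ of $z$.

If $S_+(v)S_-(v)\le0$, put
$$F(v)=\frac{S_-(v)+S_+(v)}{S_-(v)-S_+(v)},\qquad\sigma(v)=\frac2{S_-(v)-S_+(v)}.$$
Then $F(v)-z=\sigma(v)S_z(v)$ and $|\sigma(v)|\le2/\Delta$.

If $S_+(v)S_-(v)>0$, let $F(v)$ be a sign $z$ that minimizes $|S_z(v)|$. Then $|F(v)-z|\le2|S_z(v)|/\Delta$ for both signs $z$. At these values the sign of $S_z(v)$ depends only on $v$. So the constant auditor bounds their total contribution to $\mathbb E|S_z(v)|$ by the error.

Let $v\sim p(x)$ and $e_b=\mathbb E_{\mathcal D_b}[h(x)(F(v)-z)]$. Adding the two cases gives
$$|e_b|\le4\operatorname{err}_{\mathcal D_b}(p)/\Delta.\tag{3}$$

Now put $g(x)=|h(x)|-h(x)\,\mathbb E[F(v)\mid x]$, which is nonnegative. Then
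$$e_1=-\mathbb E_{P_1}g+\eta H,\qquad e_0=-(1-\eta)\mathbb E_{P_1}g+\eta(H-\epsilon)-\eta\,\mathbb E_{P_0}g.$$
Consequently
$$(1-\eta)e_1-e_0\ge\eta\epsilon-\eta^2H=\frac{\epsilon^2}{4H}.$$
So $\max_b|e_b|\ge\epsilon^2/(8H)$, and (3) finishes the proof. ∎

For means, take $Q_-$ and $Q_+$ to be the point masses at 0 and 1. Only the first case then occurs, and $\sigma\equiv2$. So the lemma also holds for the multiaccuracy error.

**Lemma 8.** If $\phi$ is real and $\|\phi\|_\gamma\le\epsilon$, there is a function $\psi(o)$ with $\max\psi-\min\psi\le\epsilon/\gamma$ such that
$$|\phi(x)-\mathbb E_{o\sim R}\,\psi(o)|\le\epsilon\quad\text{for all }x\text{ and all }R\in\Pi_x.$$

*Proof.* By symmetry we may drop the absolute value in Definition 5. The result is a convex program, and $P_0=P_1$ is strictly feasible. So there is a multiplier $\lambda\ge0$ with
$$\max_{P_0,P_1\in\mathcal M}\big[\mathbb E_{P_1}\phi-\mathbb E_{P_0}\phi-\lambda\,\mathrm{TV}(P_0^o,P_1^o)\big]+\lambda\gamma\le\epsilon.$$
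The term $\lambda\,\mathrm{TV}$ is the maximum of $\mathbb E_{P_1}\psi-\mathbb E_{P_0}\psi$ over functions $\psi$ with values in $[0,\lambda]$. By the minimax theorem, one such $\psi$ satisfies
$$\Big[\max_{P\in\mathcal M}\mathbb E_P(\phi-\psi)-\min_{P\in\mathcal M}\mathbb E_P(\phi-\psi)\Big]+\lambda\gamma\le\epsilon.$$
Both summands are nonnegative, so each is at most $\epsilon$. Add a constant to $\psi$ to make the minimum zero, and take $P$ concentrated on a single $x$. ∎

*Proof of Theorem 6.* (i) Choose $h,P_0,P_1$ that attain $\omega(\gamma)$, labeled so that $\mathbb E_{P_1}|h|$ is the larger value. Form $\mathcal D_0,\mathcal D_1$ as in Lemma 7, drawing $o$ together with $x$. Both populations are admissible. Given $(x,y)$, the law of $o$ is a mixture of members of $\Pi_x$, so the model allows it.

Since $H\le1$, no predictor has error at most $\alpha$ on both populations. The laws of one record are within TV distance $\eta\gamma\le\gamma/2$. For $n\le1/(2\gamma)$, the laws of the two samples are within $1/4$. The two success probabilities then sum to at most $5/4$, which is less than $4/3$.

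(ii) Every $g\in C^2[-1,1]$ satisfies
$$g(u)=\text{const}+\frac{g'(1)+g'(-1)}2\,u+\frac12\int_{-1}^1g''(t)\,|u-t|\,dt.$$
For $h\in\mathcal H$ and $|t|\le1$, we have $(h-t)/2\in\mathcal H$ and $h=|h+1|-1$. Therefore
$$\|g(h)\|_\gamma\le2\big(\|g'\|_\infty+\|g''\|_\infty\big)\,\omega(\gamma).$$
In particular, $\|e^{\mathrm iBh}\|_\gamma\le4B^2\omega(\gamma)$ for $B\ge1$.

The identity function on $[-1,1]$ extends to a smooth $2\pi$-periodic function. So each $c\in\mathcal C$ equals $\sum_k\beta_ke^{\mathrm ikc}$ with $\sum_k|\beta_k|(1+k^2)\le C$. Choose $K=\Theta(1/\alpha)$ so that Theorem 4 gives error $\alpha$. Every function queried by Algorithm 1 then satisfies
$$\|c\,p^t_v\|_\gamma\le CK^2A_K\,\omega(\gamma)\le\frac1{4K^2},$$
provided the constant in the hypothesis is large enough.

Lemma 8 gives a function $\psi$ with $|\psi|\le2/\gamma$. The statistic $\psi(o)s(v,y)$ estimates $\mathbb E[c\,p^t_v\,s(v,y)]$ with bias at most $1/(4K^2)$. Use $CK^4\gamma^{-2}\log(T|\mathcal C||V|)$ fresh records in each round. By Hoeffding's inequality, with probability $0.9$ all sampling errors are at most $1/(2K^2)$. Since $T\le CK^3\log(2|\mathcal C|)$, the stated bound follows. ∎

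The theorem immediately gives an exact criterion for polynomial sample complexity.

**Corollary 9.** Consider a sequence of convex models and classes $\mathcal C_d$, for $d\ge2$, with $\log|\mathcal C_d|\le d^{O(1)}$. The following are equivalent.

1. For each fixed $\alpha$, multicalibration for the mapping $s$ is possible with $d^{O(1)}$ records.
2. For each fixed $\alpha$, multiaccuracy for means is possible with $d^{O(1)}$ records.
3. For each $\epsilon>0$, there is a $k$ such that $\omega_d(d^{-k})\le\epsilon$ for all $d$.

**Remark 10.** Suppose the mechanism is MAR and is known only to lie in a finite set $\Sigma$, each member of which satisfies the hypothesis of Theorem 6(ii). The likelihood of a missingness pattern can then be computed from the record. By the standard finite-class bound, maximum likelihood on $C\gamma^{-2}\log(2|\Sigma|)$ further records finds, with probability $0.9$, a mechanism within average TV distance $\gamma$ of the truth. Using it in Lemma 8 adds at most $\epsilon$ to the bias, so the proof of (ii) still applies.

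## 5 Application: Intersectional Groups under Unknown Self-Masking

An *intersection* is the indicator of a set $\{x\in\{0,1\}^d:x_j=a_j\text{ for all }j\in I\}$. In this section $\mathcal C$ consists of all $3^d$ intersections, unless stated otherwise. When $I$ is large, the sample may contain no record that confirms anyone's membership in the group.

**Theorem 11.**

(i) Under unknown self-masking at level $\mu$, $(d\,e^{1/\alpha})^{C/\mu}$ records suffice to learn a deterministic predictor with error at most $\alpha$.

(ii) For every $\mu_1<1$ there is a $\kappa>0$, depending only on $\mu_1$ and $\Delta$, with the following property. If $\mu\le\mu_1$, $\alpha\le\kappa$ and $d\ge1/(\mu^2\alpha)$, then under MCAR($\mu$),
$$N(\alpha)\ge\exp\big(\kappa/(\mu\alpha)\big).$$
This holds for randomized predictors, and for means it holds even for multiaccuracy.

In both models, therefore, for $\mu\le\mu_1$ and small $\alpha$,
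$$\log N(\alpha)=\Theta\Big(\frac1{\mu\alpha}\Big)\qquad\text{whenever}\quad\frac1{\mu^2\alpha}\le d\le e^{1/\alpha}.$$
In terms of $n$, the minimax error is $\Theta(1/(\mu\log n))$ for $C\mu^{-1}\log n\le d\le n^{\mu/C}$. Here the constants also depend on $\mu_1$.

### 5.1 The Upper Bound

We first record the analytic continuation argument of population recovery [13, 14, 15], in a form that allows unequal masking rates.

**Lemma 12.** Let $\nu$ be a signed measure on a Boolean cube with $\|\nu\|_1\le2$. Let $\rho$ be self-masking at level $\mu$, and let $\gamma\le1$. Suppose that
$$\Big|\sum_x\nu(x)\,\mathbb E_\rho\Big[\prod_j\phi_j(o_j)\,\Big|\,x\Big]\Big|\le\gamma$$
for all functions $\phi_j:\{0,1,*\}\to[0,1]$. Then $|\sum_x\nu(x)c(x)|\le2\gamma^{\mu/4}$ for every intersection $c$.

*Proof.* Let $W(x)$ count the conditions $x_j=a_j$, $j\in I$, that $x$ violates. Put $G(z)=\sum_x\nu(x)z^{W(x)}$. We must bound $G(0)$, and we know that $|G|\le2$ on the unit disc.

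For $z\in[1-\mu,1]$, take $\phi_j\equiv1$ for $j\notin I$, and
$$\phi_j(o_j)=1-\frac{1-z}{\rho_j(1-a_j)}\,\mathbb 1\{o_j=1-a_j\}\qquad\text{for }j\in I.$$
The product has conditional mean $z^{W(x)}$. Hence $|G|\le\gamma$ on $[1-\mu,1]$, which settles the case $\mu=1$.

For $\mu<1$, slit the disc along this segment. The harmonic measure of the slit, seen from 0, is $\frac2\pi\arcsin\frac\mu{2-\mu}\ge\mu/4$. The two-constants theorem gives $|G(0)|\le2\gamma^{\mu/4}$. ∎

The mechanism cannot always be learned. For example, nothing reveals the missing values of an attribute that is independent of all other variables. The next lemma shows that this is essentially the only obstruction: each attribute either reveals its masking rates or can be ignored.

Let $\mathcal T$ consist of the constant 1 and the functions $s(v,\cdot)$ for $v\in V$.

**Lemma 13.** Let $\epsilon\le1/K$. From $(d/\epsilon)^{C/\mu}$ records one can find a set $J\subseteq[d]$ and an admissible population $\widehat{\mathcal D}$ such that the following holds with probability $0.9$. For all intersections $c'$ on $J$, all intersections $c''$ on $[d]\setminus J$, and all $t\in\mathcal T$,
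$$\big|\mathbb E_{\mathcal D}[c'c''\,t(y)]-\chi(c'')\,\mathbb E_{\widehat{\mathcal D}}[c'\,t(y)]\big|\le\epsilon.\tag{4}$$
Here $\chi(c'')\in[0,1]$ is the product of the true marginal probabilities of the conditions in $c''$. The learner need not know it.

*Proof.* Put
$$\gamma=\Big(\frac\epsilon{4d}\Big)^{4/\mu},\qquad\beta=\frac{\mu\gamma}3,\qquad\zeta=\frac{\mu\beta\gamma}{10d}.$$

*Fitting a model.* A *test* is a function $\phi=t(y)\prod_j\phi_j(o_j)$ with $t\in\mathcal T$ and $0\le\phi_j\le1$. It *ignores* $j$ if $\phi_j\equiv1$. Every test is a convex combination of the $8^d|\mathcal T|$ tests whose factors $\phi_j$ are Boolean. So with probability $0.9$, a sample of size $C(d+K)/\zeta^2\le(d/\epsilon)^{C/\mu}$ estimates all test means within $\zeta/2$. Assume this happens.

Choose an admissible $\widehat{\mathcal D}$ and a mechanism $\hat\rho$ at level $\mu$ whose test means are within $\zeta/2$ of the empirical ones. The true pair is one such choice. Writing $\widehat{\mathbb E}$ for expectation under the fitted pair, we have $|\mathbb E\phi-\widehat{\mathbb E}\phi|\le\zeta$ for every test.

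Let $J$ be the set of $j$ for which some test $\phi$ ignoring $j$ has
$$|\widehat{\operatorname{Cov}}(\mathbb 1\{o_j=1\},\phi)|>2\beta.$$
These covariances differ from the true ones by at most $3\zeta\le\beta$. Under the true pair they equal $\rho_j(1)\operatorname{Cov}(x_j,\phi)$.

*Attributes in $J$.* For $j\in J$, some test $\phi$ ignoring $j$ has $|\operatorname{Cov}(x_j,\phi)|\ge\beta$. Put
$$U=\sum_{b\in\{0,1\}}\frac{\mathbb 1\{o_j=b\}}{\hat\rho_j(b)}-1,\qquad u(b)=\frac{\rho_j(b)}{\hat\rho_j(b)}-1.$$
Then $\widehat{\mathbb E}[U\phi]=0$ and $\mathbb E[U\phi]=\mathbb E[u(x_j)\phi]$. The function $U\phi$ is a combination of three tests with coefficients of size at most $1/\mu$. So $|\mathbb E[u(x_j)\phi]|\le3\zeta/\mu$, and in the same way $|\mathbb Eu(x_j)|\le3\zeta/\mu$. It follows that
$$|u(1)-u(0)|\,\beta\le|\operatorname{Cov}(u(x_j),\phi)|\le6\zeta/\mu.$$
Hence $|\rho_j(b)-\hat\rho_j(b)|\le|u(b)|\le9\zeta/(\mu\beta)$ for both values of $b$.

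Consider a test that uses only attributes in $J$. Its means under $(\mathcal D,\hat\rho)$ and $(\widehat{\mathcal D},\hat\rho)$ differ by at most $\zeta+9d\zeta/(\mu\beta)\le\gamma$. Apply Lemma 12 with the mechanism $\hat\rho$ and the signed measure
$$\nu(a)=\mathbb E[\mathbb 1\{x_J=a\}t(y)]-\widehat{\mathbb E}[\mathbb 1\{x_J=a\}t(y)].$$
This gives
$$|\mathbb E[c't]-\widehat{\mathbb E}[c't]|\le\epsilon/(2d).\tag{5}$$

*Attributes outside $J$.* For $j\notin J$, every test ignoring $j$ has $|\operatorname{Cov}(x_j,\phi)|\le3\beta/\mu=\gamma$. Apply Lemma 12 with the mechanism $\rho$ and the signed measure
$$\nu(a)=\mathbb E[\mathbb 1\{x_{-j}=a\}(x_j-\mathbb Ex_j)\,t(y)].$$
This gives $|\operatorname{Cov}(x_j,ct)|\le\epsilon/(2d)$ for every intersection $c$ that does not involve $j$.

We can therefore remove the conditions of $c''$ one at a time, replacing each by its probability. The total error is at most $\epsilon/2$. Together with (5), this proves (4). ∎

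*Proof of Theorem 11(i).* Take $K=\Theta(1/\alpha)$ large enough, and put $\lambda=1/(16K^2(d+K))$. Apply Lemma 13 with $\epsilon=e^{-C_1K}/d$, for a large constant $C_1$. In particular $\epsilon\le\lambda$. Our predictor will depend only on $x_J$.

*A predictor for the fitted population.* Call a value of $x_J$ *heavy* if its probability under $\widehat{\mathcal D}$ exceeds $\lambda$. There are at most $1/\lambda$ heavy values. Given a heavy value, the fitted outcome law $Q$ is admissible. By (1), some adjacent grid points $a<b$ have $S_Q(a)\le0\le S_Q(b)$, and then $|S_Q(b)|\le L/(4K)$. Predict this $b$.

On the other values, use the output of Algorithm 1. Run it with exact expectations on $\widehat{\mathcal D}$ conditioned on $x_J$ not being heavy, with the intersections on $J$ as auditors. If that event has probability zero, predict 0 there. By Theorem 4, the combined predictor $p$ has error at most $C/K$ on $\widehat{\mathcal D}$ for the intersections on $J$.

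*Transfer to the true population.* Let $\|\phi\|_\wedge$ be the least sum of moduli of coefficients in a representation of $\phi$ as a linear combination of intersections on $J$. A product of intersections is an intersection or zero. So this norm is submultiplicative, and $\|e^{\mathrm iBh}\|_\wedge\le e^B$ whenever $\|h\|_\wedge\le1$. Each heavy value is itself an intersection. Hence
$$\|p_v\|_\wedge\le(1+1/\lambda)A_Ke^{16K}+1/\lambda\le d\,e^{CK}.$$

Write an arbitrary intersection as $c=c'c''$. By (4) and linearity,
$$\sum_v\big|\mathbb E_{\mathcal D}[c\,p_v\,s(v,y)]\big|\le\sum_v\big|\mathbb E_{\widehat{\mathcal D}}[c'p_v\,s(v,y)]\big|+|V|\,\epsilon\,d\,e^{CK}\le C/K.$$

*Removing the randomness.* For each $a\in\{0,1\}^J$, draw $f(a)\sim p(a)$ independently, once and for all. Heavy values involve no randomness. By (4), every other value has true probability at most $\lambda+\epsilon\le2\lambda$.

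Fix $c$ and $\sigma\in\{\pm1\}^V$. The quantity $\mathbb E_{\mathcal D}[c(x)\,\sigma_{f(x_J)}\,s(f(x_J),y)]$ is a sum over $a$ of independent terms, each bounded in absolute value by $\Pr(x_J=a)$. Its mean is at most $C/K$. By Hoeffding's inequality, it exceeds its mean by $1/K$ with probability at most
$$\exp\big(-1/(4\lambda K^2)\big)=e^{-4(d+K)}.$$
There are $3^d2^{4K+1}\le e^{3(d+K)}$ pairs $(c,\sigma)$. So with overall probability at least $2/3$, the deterministic predictor $f$ has error at most $C/K\le\alpha$. The number of records used is $(d/\epsilon)^{C/\mu}\le(d\,e^{1/\alpha})^{C/\mu}$. ∎

When the mechanism is known, the fitting step can be skipped and the learner becomes efficient.

**Corollary 14.** Suppose the self-masking mechanism is known, and $\mathcal C$ is any family of intersections. Then $n=e^{C/(\mu\alpha)}\log^2(2|\mathcal C|)$ records suffice to learn a randomized predictor with error at most $\alpha$. The number of arithmetic operations is polynomial in $n$, $d$ and $|\mathcal C|$.

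The proof is in Appendix B.1.

### 5.2 The Lower Bound

The bound in Lemma 7 is proportional to $\epsilon^2/H$. To obtain the sharp exponent, we must hide a gap $\epsilon$ of the same order as $H$ itself.

**Lemma 15.** For every $\mu_1<1$ there is a $C_2\ge1$ with the following property. Let $\mu\le\mu_1$, let $m\ge C_2$ be even, and let $d\ge m/\mu^2$. Then there are $h\in\mathcal H$ and laws $P_0,P_1$ on $\{0,1\}^d$ such that, under MCAR($\mu$),
$$\mathbb E_{P_1}|h|-\mathbb E_{P_0}|h|\ge\frac1{C_2m},\qquad\mathbb E_{P_1}|h|\le\frac{C_2}m,\qquad\mathrm{TV}(P_0^o,P_1^o)\le\exp\Big(-\frac m{C_2\mu}\Big).$$

The proof is in Appendix B.2.

*Proof of Theorem 11(ii).* Let $m$ be the largest even integer strictly below $\Delta/(32C_2^3\alpha)$. For small $\alpha$ we have $C_2\le m\le1/\alpha$, so Lemma 15 applies. Lemma 7 then gives two populations on which no predictor has error at most $\alpha$ simultaneously. As in the proof of Theorem 6(i),
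$$N(\alpha)>\tfrac12\exp\big(m/(C_2\mu)\big)\ge\exp\big(\kappa/(\mu\alpha)\big).\qquad∎$$

## 6 Application: Target-independent Learning

Target-independent learning [10, 1] assumes that the target is a covariate reweighting of the source. Deng, Dwork and Zhang asked whether other invariances could be used. Invariance of low-order moments is enough, even if the target has a different support and a different law of $y$ given $x$.

**Theorem 16.** For every admissible source $\mathcal D$ and every $k\ge C$, there is one predictor with error at most $C/k$ on every target $\mathcal D'$ that satisfies
$$\big|\mathbb E_{\mathcal D'}[c_1\cdots c_k\,s(v,y)]-\mathbb E_{\mathcal D}[c_1\cdots c_k\,s(v,y)]\big|\le e^{-k}$$
for all $c_1,\dots,c_k\in\mathcal C$ and all $v$. The order $1/k$ cannot be improved, even when these moments agree exactly.

*Proof.* Run Algorithm 1 with $K$ the largest power of two below $k/C_1$, for a large constant $C_1$. Truncate each exponential in $\bar p_v$ to its Taylor terms of degree less than $k$. The remainder is at most $(16K)^k/k!\le e^{-k}$. The retained terms combine products of fewer than $k$ auditors, with total coefficient at most $e^{16K}$.

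So each $\mathbb E[c\,\bar p_v\,s(v,y)]$ changes by at most $A_K(e^{16K}+2)e^{-k}\le K^{-2}$ between source and target. Summing over $v$ proves the upper bound.

For the lower bound, use the single-attribute groups on $\{0,1\}^{2k}$. Take the laws from Lemma 17 in Appendix B.2, with $m=2k$ and $\theta=1/2$. Apply Lemma 7 with $h=\frac1{2m}\sum_j(x_j-\frac12)$. The two resulting populations agree on all the moments above, and every predictor has error $\Omega(1/k)$ on one of them. ∎

## 7 Discussion and Conclusion

Multicalibration does not require complete cases. For intersections of binary attributes it also does not require knowledge of the self-masking mechanism, and its cost is polynomial in the dimension. The cost in accuracy, however, rises from polynomial to exponential, and no imputation or weighting scheme avoids this. For general mechanisms, the question reduces to estimating $\mathbb E|h(x)|$.

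Several questions remain open.

- The two parts of Theorem 6 match only up to a quasi-polynomial change in accuracy. We do not know whether the $\log\log$ in the exponent is necessary.
- The learner in Theorem 11(i) searches over populations, and we make no claim about its running time.
- Lemma 13 uses the fact that attributes are binary. Unknown self-masking of larger alphabets needs a further idea.
- Our bounds do not determine the exponent as $\mu\to1$.

## A Additional Literature Review

**Closest results.** Bharti et al. [11] bound the multicalibration error on unobserved groups in terms of the error of proxies for them. Their predictor never sees the missing attributes, whereas ours sees them at deployment. Population recovery [12, 13, 14] estimates the probability of any intersection from polynomially many erased records. Theorem 11(ii) shows that finding a $[0,1]$-valued predictor that is unbiased on those groups is exponentially harder.

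Bullins, Hazan and Koren [18] proved precision limits for linear prediction with missing attributes. Dagan and Feldman [17] proved exponential lower bounds for learning large-margin halfspaces from non-interactively privatized data. Recent work on learning and estimation from incomplete data includes [24, 25, 26]. Low-degree multicalibration [27] restricts the auditors' dependence on the prediction. Theorem 4 instead restricts the predictor and keeps the full guarantee.

To our knowledge, no earlier work characterizes multicalibration from incomplete records or determines its minimax rate.

| Work | Data | Result |
|---|---|---|
| [3, 4] | Complete | $\tilde\Theta(\alpha^{-3})$ samples for polynomially many groups |
| [1] | Complete cases only | Reweighting; uses one record in $\mu^{-d}$ under MCAR($\mu$) |
| [11] | Proxy groups | Error bound that depends on the proxy error |
| [13, 14] | MCAR($\mu$) | Group probabilities from $d\,\alpha^{-O(1/\mu)}$ records |
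| Theorem 11 | Unknown self-masking | Multicalibration from $(d\,e^{1/\alpha})^{O(1/\mu)}$ records; exponent $1/(\mu\alpha)$ is tight |

**Origins of the tools.**

- Randomizing across a sign change is due to Foster [8], and it is used for multivalid learning in [5]. Our noisy readings are modeled on amplitude estimation [9].
- Lemma 8 is a form of the duality in [16, 14].
- Lemma 7 mixes a separable population with a small component that hides moments. A related mixture appears in [17].
- Moment matching against the absolute value is classical [19].
- Identifying a self-masking rate through a correlated variable is the instrumental idea of [23].
- The role of heavy atoms in derandomization is studied in [4].
- The truncation in Appendix B.2 follows the spirit of Sherstov's composition of dual polynomials [22].

## B Omitted Details for Section 5

### B.1 Proof of Corollary 14

Deleting further entries at random turns the known mechanism into MCAR($\mu$). If $x$ violates $W$ conditions of an intersection, the number of visible violations is then $\mathrm{Bin}(W,\mu)$. For this channel on $\{0,\dots,d\}$, the proof of Lemma 12 gives $\|\mathbb 1\{W=0\}\|_\gamma\le2\gamma^{\mu/4}$. By Lemma 8, one linear program in $d+1$ variables yields an estimator for every intersection. Its bias is at most $2\gamma^{\mu/4}$ and its magnitude is at most $5/\gamma$.

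Next, for $h\in\mathcal H$,
$$e^{\mathrm iBh}=e^B\,\mathbb E[\mathrm i^Zc_1\cdots c_Z],$$
where $Z$ is Poisson with mean $B$, and the $c_l\in\mathcal C\cup-\mathcal C$ are independent with mean $h$. The expansion of $p^t_v$ in Lemma 3 has $K^{O(\log K)}$ terms. Their coefficients depend only on $K$ and can be precomputed. So $c\,p^t_v$ is the mean of a random multiple of an intersection. The multiplier has modulus at most $e^{CK}$, and we can sample from this distribution.

Pair each record with an independent such sample, apply the estimator, multiply by $s(v,y)$, and take the real part. Set $\gamma=e^{-C_1K/\mu}$ for a large constant $C_1$. By Hoeffding's inequality, $e^{CK/\mu}\log(2|\mathcal C|)$ fresh records per round answer all queries within $K^{-2}$, with probability $0.9$. Algorithm 1 has at most $CK^3\log(2|\mathcal C|)$ rounds and maintains $|\mathcal C|2^{4K+1}$ weights. Taking $K=\Theta(1/\alpha)$ gives both claims. ∎

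### B.2 Proof of Lemma 15

We first construct two laws on $m$ bits. For small $\mu$, we then hide each bit in an intersection of order $\mu^{-2}$ attributes.

**Lemma 17.** For each $\theta\in(0,1/2]$ there is a $C_\theta$ with the following property. For every even $m\ge C_\theta$, there are laws $P_0,P_1$ on $\{0,1\}^m$ with the same marginal on every set of at most $(1-\theta)m$ coordinates, such that $u=\sum_jz_j-m/2$ satisfies
$$\mathbb E_{P_1}|u|-\mathbb E_{P_0}|u|\ge1/C_\theta,\qquad\mathbb E_{P_1}|u|\le C_\theta.$$

*Proof.* Let $k$ be the largest odd integer at most $\theta m/4$, and put
$$q(u)=\Big(\frac{\sin(k\arcsin(u/m))}{ku/m}\Big)^4,\qquad\nu(z)=\frac{(-1)^{u+1}q(u)}{\binom m{m/2}}.$$
For odd $k$, the function $\sin(k\arcsin t)$ is, up to sign, the odd Chebyshev polynomial of degree $k$. So $q$ is a polynomial of degree less than $\theta m$, and $q(0)=1$.

Parity is orthogonal to every polynomial of degree less than $m$. Hence $\nu$ annihilates every function of at most $(1-\theta)m$ coordinates. In particular, its total mass is zero.

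The mass of $\nu$ at level $u$ is
$$(-1)^{u+1}q(u)\binom m{m/2+u}\Big/\binom m{m/2}.$$
Its modulus is $O_\theta((1+|u|)^{-4})$, uniformly in $m$. Thus $Z=\|\nu\|_1/2$ and $\sum_z|\nu(z)||u|$ are both $O_\theta(1)$. The level $u=0$ shows that $Z\ge1$.

For fixed $u$, as $m\to\infty$, the binomial ratio tends to 1 and
$$q(u)\to\Big(\frac{\sin(\theta u/4)}{\theta u/4}\Big)^4=\mathbb E\cos(uU).$$
Here $U$ is a sum of four independent uniform variables on $[-\theta/4,\theta/4]$. By dominated convergence,
$$\sum_z\nu(z)|u|\ \longrightarrow\ -\sum_{u\in\mathbb Z}(-1)^u|u|\,\mathbb E\cos(uU)=\mathbb E\frac1{2\cos^2(U/2)}\ge\frac12.$$
To verify the equality, insert a factor $t^{|u|}$ and use $\sum_{u\ge1}uw^u=w/(1-w)^2$ at $w=-te^{\pm\mathrm iU}$. Then let $t\uparrow1$. The convergence is uniform because $|U|\le1/2$.

Take $P_1=\nu_+/Z$ and $P_0=\nu_-/Z$, where $\nu_\pm$ are the positive and negative parts of $\nu$. ∎

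We also use the dual form [21] of the Nisan–Szegedy lower bound [20] on the approximate degree of AND.

**Fact.** For every $\eta\in(0,1)$ there is an $a\in(0,1]$ with the following property. For every $w\ge1$, there are laws $\nu_0,\nu_1$ on $\{0,1\}^w$ that have the same marginal on every set of fewer than $a\sqrt w$ coordinates and satisfy $\nu_b(\mathrm{AND}\ne b)\le\eta$ for $b=0,1$.

*Proof of Lemma 15.* Unused coordinates are set to zero throughout. Let $\mu_0$ be a small absolute constant, fixed below.

**Case 1: $\mu_0\le\mu\le\mu_1$.** Use Lemma 17 with $\theta=(1-\mu_1)/2$, and take
$$h=\frac u{2m}=\frac1{2m}\sum_{j\le m}\Big(x_j-\frac12\Big)\in\mathcal H.$$
The two masked laws agree unless more than $(1-\theta)m$ of these $m$ coordinates are visible. That event has probability at most $e^{-2\theta^2m}$. Since $\mu\ge\mu_0$, this has the required form.

**Case 2: $\mu<\mu_0$.** Take $\eta=2^{-12}$, the corresponding $a$ from the Fact, and $w=\lfloor a/(8\mu)\rfloor^2\le\mu^{-2}$. For any signed measure, a superscript $o$ denotes its image under masking. Put $\xi=\nu_1^o-\nu_0^o$. By the Chernoff bound,
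$$\|\xi\|_1\le2\Pr\big(\mathrm{Bin}(w,\mu)\ge a\sqrt w\big)\le2\big(e\mu\sqrt w/a\big)^{a\sqrt w}\le2e^{-a\sqrt w}.\tag{6}$$
For $\mu_0$ small, this is at most $e^{-a^2/(16\mu)}$.

Write $\nu_b=(1-\eta)G_b+\eta R_b$, where $G_b$ and $R_b$ are probability laws and $G_b$ is supported on $\{\mathrm{AND}=b\}$. Take $P_0,P_1$ from Lemma 17 with $\theta=1/2$. On $m$ blocks of $w$ attributes, define
$$P_b^*=\sum_zP_b(z)\bigotimes_{j=1}^mG_{z_j},\qquad h=\frac1{2m}\sum_{j=1}^m\Big(\mathrm{AND}_j-\frac12\Big)\in\mathcal H,$$
where $\mathrm{AND}_j$ is the AND of block $j$. Under $P_b^*$, the variable $2mh$ has the law of $u$ under $P_b$. So $P_0^*$ and $P_1^*$ satisfy the first two required inequalities. We now perturb them slightly so that they are hard to distinguish.

Substituting $G_b=(\nu_b-\eta R_b)/(1-\eta)$ gives
$$P_1^*-P_0^*=(1-\eta)^{-m}\sum_{E\subseteq[m]}(-\eta)^{|E|}\Lambda_E,$$
where
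$$\Lambda_E=\sum_z(P_1-P_0)(z)\bigotimes_{j\in E}R_{z_j}\otimes\bigotimes_{j\notin E}\nu_{z_j}.$$
Each $\Lambda_E$ has total mass zero and norm at most 2. Split the expansion as $P_1^*-P_0^*=\Lambda+\tau$, where $\Lambda$ collects the terms with $|E|\le m/4$. Then $\tau$ has total mass zero, and
$$\|\tau\|_1\le2\cdot4^m\eta^{m/4}=2\cdot2^{-m}.$$

To bound $\Lambda^o$, fix $E$ with $|E|\le m/4$. Expand each factor $\nu^o_{z_j}$ as $\nu_0^o+z_j\xi$, and let $F\subseteq[m]\setminus E$ be the set of blocks in which $z_j\xi$ is chosen. The resulting tensor depends on $z$ only through the coordinates in $E\cup F$. Its sum against $P_1-P_0$ therefore vanishes unless $|E|+|F|>m/2$, which forces $|F|>m/4$.

Hence $\|\Lambda_E^o\|_1\le2\cdot2^m\|\xi\|_1^{m/4}$. Summing over $E$ and using (6),
$$\|\Lambda^o\|_1\le2\cdot8^m\|\xi\|_1^{m/4}\le\exp\Big(-\frac{a^2m}{128\mu}\Big),$$
once $\mu_0$ is small enough.

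Finally, put $t=\|\tau\|_1/2\le2^{-m}$ and define the probability laws
$$P_1'=\frac{P_1^*+\tau_-}{1+t},\qquad P_0'=\frac{P_0^*+\tau_+}{1+t}.$$
Their difference is $\Lambda/(1+t)$, so their masked laws satisfy the required TV bound. Each $P_b'$ is within TV distance $2^{-m}$ of $P_b^*$. For large $m$, the two inequalities for $\mathbb E|h|$ therefore persist with a larger constant. ∎
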